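# Maximal monotonicity in reflexive spaces by truncation

Claude

*Autonomous unpublished manuscript*

## Introduction

This note gives a short, self-contained proof of Rockafellar's sum theorem [7], in the form obtained by Simons in [9, Theorem 26]: *if $E$ is a real reflexive Banach space, $S_1,S_2\colon E\to 2^{E^*}$ are maximal monotone and $\operatorname{co}D(S_1)\cap\operatorname{int}\operatorname{co}D(S_2)\ne\emptyset$, then $S_1+S_2$ is maximal monotone.* The proof rests on one application of Baire's theorem, followed by one separation of a point from a convex set. It uses no weak topology, minimax theorem, fixed–point theorem, renorming, Fitzpatrick function or conjugate function.

In Lemma 2, the "nested sets lemma", we replace a sequence of Lipschitz lower bounds, with growing constants, by a single linear lower bound. In Lemma 5, we obtain such a sequence by truncating the graphs of $S_1$ and $S_2$ to balls. The sum theorem follows in Theorem 6. There we need only assume that the cone generated by $\operatorname{co}D(S_1)-\operatorname{co}D(S_2)$ is a closed subspace, an extension that [9, Remark 27] quotes from [11] without proof. Taking $S_2=0$ gives, in Corollary 7, the other principal result of [9], the "$-J$" criterion for maximality in reflexive spaces. Thus that criterion is a consequence of our proof and is not needed beforehand.

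Rockafellar's original proof depends on a renorming and on Brouwer's theorem. The proof in [9] avoids these. It uses instead three minimax arguments, the Banach–Alaoglu theorem, and an estimate derived from an auxiliary convex function $\chi_S$. The shortest later proofs that we know use the function introduced by Fitzpatrick in [6]. Simons–Zălinescu [13] compute the conjugate of a partial inf–convolution from the Attouch–Brezis theorem [1], and then apply Fenchel duality again (see also [12] and [16]). Borwein [2, 3] applies a sandwich theorem, under a core condition, to the Fitzpatrick function and then passes to a product space. The idea of treating the duality map and the sum in the same separation is already present in his work. Voisei [14] applies Fenchel duality twice, and quotes both a theorem on the representability of sums and a criterion for the maximality of representable operators.

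Our saving over these proofs is that no duality theorem for lower semicontinuous convex functions has to be quoted or reproved. In the usual proofs of results of Attouch–Brezis type, Baire's theorem supplies an interior point of the *closure* of a set, and a further argument, of open mapping or compactness type, is needed to remove the closure. Here the closure never has to be removed. Each truncation satisfies an inequality between continuous functions, so we can close the truncations one at a time at no cost.

This use of truncation is the only point for which we claim novelty. Combining Baire's theorem with separation is standard in convex duality (see [8]), and arguments of uniform boundedness type were applied to sums in [10]. The elementary algebra and the concluding steps come from [9]. We credit them where they occur and prove all of them.

## The nested sets lemma

All spaces are real, and "co" denotes the convex hull. The result of this section, Lemma 2, does not involve monotonicity. We use the following textbook form of the Hahn–Banach theorem.

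**Theorem 1.** *If $C$ is a convex subset of a normed space, $\operatorname{int}C\neq\emptyset$ and $0\notin\operatorname{int}C$, then some nonzero continuous linear functional is $\le 0$ on $C$.*

**Lemma 2.** *Let $Y$ be a Banach space, let $A_1\subset A_2\subset\cdots$ be convex subsets of $Y\times\mathbb R$, and let $P$ be the projection of $\bigcup_nA_n$ on $Y$. Assume that $\bigcup_{\lambda>0}\lambda P$ is a closed subspace of $Y$ and that, for every $n$,*

$$(y,\rho)\in A_n\quad\Longrightarrow\quad\rho\ge-n\|y\|.\tag{2.1}$$

*Then there is $y^*\in Y^*$ such that $\rho\ge\langle y,y^*\rangle$ for all $(y,\rho)\in\bigcup_nA_n$.*

**Proof.** Continuous linear functionals extend from subspaces, so we may assume that $\bigcup_{\lambda>0}\lambda P=Y$. As $P$ is convex and contains $0$, we then have $Y=\bigcup_{k=1}^\infty kP$.

Let $C_n$ be the closure of $A_n+(\{0\}\times[0,\infty))$. These sets are convex and increasing, so $C:=\bigcup_nC_n$ is convex. The inequality in (2.1) persists on $C_n$. Hence $C$ contains no point $(0,\rho)$ with $\rho<0$, and so $(0,0)\notin\operatorname{int}C$.

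The closed sets $K_n:=\{y\colon (y,n)\in C_n\}$ cover $P$, and so the sets $kK_n$ $(k,n\ge1)$ cover $Y$. By Baire's theorem, some $K_n$ has an interior point. Since $K_n\times[n,\infty)\subset C$, so does $C$.

Theorem 1 now gives $(y^*,\alpha)\neq(0,0)$ in $Y^*\times\mathbb R$ with $\langle y,y^*\rangle\le\alpha\rho$ on $C$. Letting $\rho\to\infty$ shows that $\alpha\ge0$. If $\alpha$ were $0$, then $y^*$ would be $\le0$ on $P$, hence on $Y$, and so would vanish. Thus $\alpha>0$, and $y^*/\alpha$ is the required functional. ∎

## Monotone sets

From now on, $E$ is a reflexive Banach space. A set $M\subset E\times E^*$ is *monotone* if $\langle s-t,s^*-t^*\rangle\ge0$ whenever $(s,s^*),(t,t^*)\in M$. It is *maximal monotone* if, in addition, no larger set is monotone; such a set is nonempty. A multifunction $S\colon E\to2^{E^*}$ has these properties when its graph $G(S)$ does. We write $D(S):=\{x\colon Sx\ne\emptyset\}$, and we add multifunctions pointwise. The duality map is given by $Jx:=\{x^*\colon\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$. Put

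$$\Delta(x,x^*):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2+\langle x,x^*\rangle.$$

The two lemmas of this section are well known; compare [9, Lemmas 2, 4, 6 and 12].

**Lemma 3.** *$\Delta\ge0$ on $E\times E^*$, and $\Delta$ vanishes exactly on $G(-J)$.*

**Proof.** $\Delta(x,x^*)$ is the sum of the nonnegative numbers $\frac12(\|x\|-\|x^*\|)^2$ and $\|x\|\|x^*\|+\langle x,x^*\rangle$. Both vanish exactly when $-x^*\in Jx$. ∎

**Lemma 4.** *Let $M\subset E\times E^*$ be monotone.*

*(a) If $(s,s^*)=\sum_j\lambda_j(s_j,s_j^*)$ is a convex combination of points of $M$, then $\langle s,s^*\rangle\le\sum_j\lambda_j\langle s_j,s_j^*\rangle$.*

*(b) If $M$ is maximal monotone and $(z,z^*)\in E\times E^*$, then $\inf_{(s,s^*)\in M}\langle s-z,s^*-z^*\rangle\le0$, with equality only if $(z,z^*)\in M$.*

**Proof.** (a) Expanding the double sum gives

$$0\le\tfrac12\sum_{j,k}\lambda_j\lambda_k\langle s_j-s_k,s_j^*-s_k^*\rangle=\sum_j\lambda_j\langle s_j,s_j^*\rangle-\langle s,s^*\rangle.$$

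(b) If the infimum is $\ge0$, then $(z,z^*)\in M$ by maximality, and the choice $(s,s^*)=(z,z^*)$ shows that the infimum is $0$. ∎

## Truncating the graphs

We now apply the nested sets lemma to a pair of monotone multifunctions, which need not be maximal. The conclusion (5.2) is condition (16.2) of [9], and the estimate (5.3) is a variant of [9, Corollary 5(b)]. In [9], that estimate covers only the bounded case, and $\chi_S$ is brought in for the unbounded one. Lemma 2 makes the bounded case sufficient.

**Lemma 5.** *Let $E$ be reflexive, let $S_1,S_2\colon E\to2^{E^*}$ be monotone with nonempty graphs, and assume that*

$$\bigcup_{\lambda>0}\lambda\big[\operatorname{co}D(S_1)-\operatorname{co}D(S_2)\big]\quad\text{is a closed subspace of }E.\tag{5.1}$$

*Then there are $z\in E$ and $z_1^*,z_2^*\in E^*$ such that, for all $(s_1,s_1^*)\in G(S_1)$ and $(s_2,s_2^*)\in G(S_2)$,*

$$\langle s_1-z,s_1^*-z_1^*\rangle+\langle s_2-z,s_2^*-z_2^*\rangle\ge\Delta(z,z_1^*+z_2^*).\tag{5.2}$$

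**Proof.** Give $Y:=E\times E\times E^*$ the sum norm. For $\omega=(s_1,s_1^*,s_2,s_2^*,x,x^*)\in(E\times E^*)^3$, let $\|\omega\|$ be the largest of the norms of its six entries, and put

$$\begin{aligned}T\omega&:=(s_1-x,\ s_2-x,\ s_1^*+s_2^*-x^*)\in Y,\\ f(\omega)&:=\langle s_1,s_1^*\rangle+\langle s_2,s_2^*\rangle+\tfrac12\|x\|^2+\tfrac12\|x^*\|^2.\end{aligned}$$

The map $T$ is linear. By Lemma 3, every $\omega\in(E\times E^*)^3$ satisfies

$$\begin{aligned}f(\omega)&=\langle s_1-x,s_1^*\rangle+\langle s_2-x,s_2^*\rangle+\langle x,s_1^*+s_2^*-x^*\rangle+\Delta(x,x^*)\\&\ge-\|\omega\|\,\|T\omega\|.\end{aligned}\tag{5.3}$$

Let $\Omega:=G(S_1)\times G(S_2)\times(E\times E^*)$. We shall apply Lemma 2 to the increasing convex sets

$$A_n:=\operatorname{co}\big\{(T\omega,f(\omega))\colon\ \omega\in\Omega,\ \|\omega\|\le n\big\}.$$

Let $(y,\rho)=\sum_j\lambda_j(T\omega_j,f(\omega_j))$ be one of the convex combinations that make up $A_n$, and put $\omega:=\sum_j\lambda_j\omega_j$. Then $T\omega=y$ and $\|\omega\|\le n$. Lemma 4(a), applied to each graph, and the convexity of the squared norms give $\rho\ge f(\omega)$. Thus (5.3) gives $\rho\ge-n\|y\|$, which is (2.1).

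The projection of $\bigcup_nA_n$ on $Y$ is $P=T(\operatorname{co}\Omega)$. Since $\operatorname{co}\Omega=\operatorname{co}G(S_1)\times\operatorname{co}G(S_2)\times(E\times E^*)$, in which $x$ and $x^*$ are unrestricted,

$$P=\{(u_1,u_2,u^*)\in Y\colon\ u_1-u_2\in\operatorname{co}D(S_1)-\operatorname{co}D(S_2)\}.$$

By (5.1), $\bigcup_{\lambda>0}\lambda P$ is a closed subspace of $Y$.

Lemma 2 therefore gives $y^*\in Y^*$ with $f(\omega)\ge\langle T\omega,y^*\rangle$ for all $\omega\in\Omega$. As $E$ is reflexive, there are $z_1^*,z_2^*\in E^*$ and $z\in E$ such that

$$\langle(u_1,u_2,u^*),y^*\rangle=\langle u_1,z_1^*\rangle+\langle u_2,z_2^*\rangle+\langle z,u^*\rangle.\tag{5.4}$$

With $z^*:=z_1^*+z_2^*$, the inequality $f(\omega)\ge\langle T\omega,y^*\rangle$ rearranges to

$$\sum_{i=1}^2\langle s_i-z,s_i^*-z_i^*\rangle\ge\langle z,z^*\rangle+\Big[-\langle x,z^*\rangle-\tfrac12\|x\|^2\Big]+\Big[-\langle z,x^*\rangle-\tfrac12\|x^*\|^2\Big].$$

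The suprema of the two brackets, over $x\in E$ and $x^*\in E^*$, are $\frac12\|z^*\|^2$ and $\frac12\|z\|^2$. This gives (5.2). ∎

## The sum theorem and the $-J$ criterion

It remains to use maximality. We do so by the argument of [9, Lemma 17], which is attributed there to Minty and Browder (see [5]), followed by that of the easy half of [9, Theorem 9].

**Theorem 6.** *Let $E$ be reflexive, and let $S_1,S_2\colon E\to2^{E^*}$ be maximal monotone. Assume that*

$$\operatorname{co}D(S_1)\cap\operatorname{int}\operatorname{co}D(S_2)\ne\emptyset\tag{6.1}$$

*or, more generally, that (5.1) holds. Then*

$$G(S_1+S_2)+G(-J)=E\times E^*,\tag{6.2}$$

*and $S_1+S_2$ is maximal monotone.*

**Proof.** Condition (6.1) makes $\operatorname{co}D(S_1)-\operatorname{co}D(S_2)$ a neighborhood of $0$, so it implies (5.1). Take $z,z_1^*,z_2^*$ from Lemma 5, and put

$$m_i:=\inf_{(s,s^*)\in G(S_i)}\langle s-z,s^*-z_i^*\rangle\qquad(i=1,2).$$

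Then $m_1+m_2\ge\Delta(z,z_1^*+z_2^*)\ge0$, while $m_1,m_2\le0$ by Lemma 4(b). Hence all three numbers are $0$, and Lemma 4(b) gives $z_i^*\in S_iz$. Thus $\Delta$ vanishes at a point of $G(S_1+S_2)$.

Now let $(w,w^*)\in E\times E^*$. The translates $G(S_1)-(w,w^*)$ and $G(S_2)-(w,0)$ are maximal monotone, and passing to them does not change the set in (5.1). Applying the previous paragraph to them, we find

$$(x,x^*)\in G(S_1+S_2)\quad\text{with}\quad\Delta(x-w,x^*-w^*)=0.\tag{6.3}$$

Since $\Delta$ is even, Lemma 3 gives $(w-x,w^*-x^*)\in G(-J)$. This proves (6.2).

Clearly $S_1+S_2$ is monotone. Suppose that $G(S_1+S_2)\cup\{(w,w^*)\}$ is also monotone. Then $\langle x-w,x^*-w^*\rangle\ge0$, and (6.3) forces $\|x-w\|=\|x^*-w^*\|=0$. So $(w,w^*)\in G(S_1+S_2)$, and $S_1+S_2$ is maximal monotone. ∎

We now recover [9, Theorems 13 and 14].

**Corollary 7.** *Let $E$ be reflexive. A monotone set $M\subset E\times E^*$ is maximal monotone if, and only if, $M+G(-J)=E\times E^*$. Consequently, $S+J$ is surjective whenever $S\colon E\to2^{E^*}$ is maximal monotone.*

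**Proof.** The set $E\times\{0\}$ is maximal monotone, because $\langle s-z,-z^*\rangle\ge0$ for all $s\in E$ implies that $z^*=0$. So "only if" is (6.2) with $G(S_1)=M$ and $G(S_2)=E\times\{0\}$. Conversely, if $M+G(-J)=E\times E^*$, then (6.3) holds with $M$ in place of $G(S_1+S_2)$, and the last paragraph of the preceding proof shows that $M$ is maximal monotone.

Finally, if $S$ is maximal monotone and $w^*\in E^*$, then there is $(x,x^*)\in G(S)$ with $(-x,w^*-x^*)\in G(-J)$. This says that $w^*-x^*\in Jx$, and so $w^*\in(S+J)x$. ∎

**Remark 8.** Reflexivity was used only in (5.4), to represent a functional on $E^*$ by a point of $E$. The same proof therefore gives Lemma 5 in every Banach space, provided that $z$ is allowed to lie in $E^{**}$ and $E$ is identified with its canonical image there. Reflexivity cannot simply be omitted from Theorem 6: the recent preprints of Yang [15] and Boţ [4] give maximal monotone multifunctions on $c_0$ that satisfy $D(S_1)\cap\operatorname{int}D(S_2)\ne\emptyset$ and whose sum is not maximal monotone.
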